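\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Diag}{Diag}

\title{Exact Softmax Sensitivity from a Single Quotient Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a simpler proof of Emadi's identity
$\|J_\tau(u)\|_{\infty\to1}=\theta(p)/\tau$, in which $J_\tau(u)$ is the Jacobian
of $p=\softmax(u/\tau)$ and $\theta(p)=4\max_S p(S)(1-p(S))$. We merge the tokens
into two groups, with total exponential weights $A$ and $B$, and differentiate the
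scalar $(A-B)/(A+B)$. One displayed line then yields both the upper bound and the
direction that attains it. The argument needs no convexity, no reduction of the
input to sign vectors, and no case analysis. It does not even use the entries of
the Jacobian. The same line identifies every maximizing direction, and the same
grouping gives the exact worst case for logit perturbations of any finite size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Attention layers \citep{vaswani2017attention} convert scores into probabilities
with a softmax, so a stability analysis has to bound the probability mass that a
change of scores can move. The main theorem of \citet{emadi2026} gives the exact
first-order answer when every score may move by the same amount: the sensitivity
is proportional to the largest value of $p(S)(1-p(S))$ over sets $S$ of tokens. We
ask two questions about this theorem. How little is needed to prove it? And why
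does the answer involve only two groups of tokens, however long the sequence is?

Three lines of earlier work are relevant. \emph{Vertex arguments} use convexity to
restrict the input to the corners of a polytope and then evaluate each corner.
This is the route of \citet{emadi2026}, and of related extremal computations by
\citet{hendrickx2009} and \citet{cohen2023}. \emph{Covariance and deviation
bounds} work with the matrix $\Diag(p)-pp^\top$. They include inequalities of
Gr\"uss type \citep{biernacki1950,andrica1988} and distribution-free softmax
bounds \citep{ataei2026,wu2026}. \emph{Interval bounds} in network verification
\citep{wei2023} observe that a softmax coordinate is largest when its own logit is
raised and all others are lowered. Our proof applies this last observation to a
whole set of coordinates.

\paragraph{Our approach: group first, then differentiate.}
To measure a change of $p$ in $\ell_1$, it is enough to follow the mass difference
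$p(S)-p(\bar S)$ between each set and its complement. This difference is the ratio
$(A-B)/(A+B)$, where $A$ and $B$ are sums of exponentials. Along a direction of
$\ell_\infty$ norm at most one, neither sum can change at a relative rate above
$1/\tau$. Since the two sums involve disjoint logits, $A$ can rise and $B$ can
fall at that full rate simultaneously. The quotient rule turns this into the
theorem.

\paragraph{Contributions.}
\textbf{(1) A one-display proof.} We prove the theorem of \citet{emadi2026} at
full strength, including the maximizing direction (Theorem~\ref{thm:softmax}). The
proof, in Appendix~\ref{app:softmax}, invokes no outside result.

\textbf{(2) Two by-products.} The equality case of that proof lists all maximizers
(Corollary~\ref{cor:maximizers}). Omitting the differentiation gives the exact
sensitivity at finite radius (Proposition~\ref{prop:finite}). Neither is needed
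for the main theorem.

\section{Subset Framework}
\label{sec:framework}

This section fixes notation and writes the $\ell_1$ norm in terms of subsets.

\paragraph{Notation.}
Let $[L]=\{1,\dots,L\}$. For $S\subseteq[L]$ and $v\in\R^L$, put
$\bar S=[L]\setminus S$ and $v(S)=\sum_{i\in S}v_i$. The vector $x^S$ equals $+1$
on $S$ and $-1$ on $\bar S$. For a matrix $M$, put
$\|M\|_{\infty\to1}=\max_{\|x\|_\infty\le1}\|Mx\|_1$. At temperature $\tau>0$, the
softmax is
\[
s_\tau(u)_i=\frac{w_i}{w_1+\dots+w_L},\qquad w_i=e^{u_i/\tau},
\]
and $J_\tau(u)$ is its Jacobian with respect to $u$.

\paragraph{The $\ell_1$ norm as a maximum over subsets.}
Every $v\in\R^L$ satisfies
\begin{equation}
\label{eq:l1}
\|v\|_1=\max_{S\subseteq[L]}\bigl(v(S)-v(\bar S)\bigr),
\end{equation}
because $|v_i|=\max(v_i,-v_i)$ for each $i$.

\section{Exact Softmax Sensitivity by Grouping}
\label{sec:softmax}

The following definition and theorem are due to \citet{emadi2026}.

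\begin{definition}[Balanced-mass factor]
\label{def:theta}
For a probability vector $p$, put $\theta(p)=4\max_{S\subseteq[L]}p(S)(1-p(S))$.
Call a set \emph{optimal} if it attains this maximum.
\end{definition}

\begin{theorem}[Emadi's identity]
\label{thm:softmax}
For every $u\in\R^L$ and $\tau>0$, with $p=s_\tau(u)$,
\[
\|J_\tau(u)\|_{\infty\to1}=\frac{\theta(p)}{\tau},
\]
and $x^{S^*}$ attains the norm for every optimal set $S^*$. Moreover,
$J_\tau(u)=\frac1\tau(\Diag(p)-pp^\top)$.
\end{theorem}

Appendix~\ref{app:softmax} proves the theorem by showing that, for each fixed $S$,
the largest rate of increase of $p(S)-p(\bar S)$ is $4p(S)(1-p(S))/\tau$, reached
in the direction $x^S$. Equation~\eqref{eq:l1} then gives the norm.

\begin{remark}[Why two groups appear]
The pair $(p(S),p(\bar S))$ is a two-class softmax with weights $w(S)$ and
$w(\bar S)$. The product $p(S)(1-p(S))$ is the slope of the corresponding logistic
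curve. Thus the $\ell_\infty\to\ell_1$ sensitivity of a softmax equals that of its
most sensitive two-class coarsening.
\end{remark}

\begin{corollary}[All maximizing directions]
\label{cor:maximizers}
Suppose $L\ge2$ and $\|x\|_\infty\le1$. Then $\|J_\tau(u)x\|_1=\theta(p)/\tau$ if
and only if $x=x^S$ for an optimal set $S$.
\end{corollary}

\paragraph{Comparison with the original proof.}
The proof in \citet[Appendix~B]{emadi2026} has four steps.
\begin{enumerate}
\item It writes down the Jacobian matrix.
\item It restricts $x$ to sign vectors, using convexity of
$x\mapsto\|J_\tau(u)x\|_1$ and the fact that the cube is the convex hull of its
vertices.
\item At a sign vector, it computes the mean $p^\top x$ and then the coordinates
of $J_\tau(u)x$ in two cases.
\item It determines the signs of these coordinates and sums their absolute values.
\end{enumerate}
Step~1 already rests on the quotient rule, applied to a single token. We apply that
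rule to a group of tokens instead. Steps~2--4 then give way to \eqref{eq:l1} and a
termwise use of $-1\le x_i\le1$. The saving comes from the role of the subset. In
the original proof, $S$ encodes the \emph{input}, so one must show that sign inputs
suffice and then work out their images. Here $S$ selects a scalar \emph{output},
which can be bounded for all inputs at once.

\section{Finite-Radius Sensitivity}
\label{sec:finite}

For finite perturbations, the objective $x\mapsto\|s_\tau(u+x)-p\|_1$ need not be
convex. For example, with $L=2$, $u=0$ and $x=(z,-z)$, it equals $|\tanh(z/\tau)|$.
Step~2 above therefore does not carry over as written. The grouping argument does
(Appendix~\ref{app:finite}).

\begin{proposition}[Exact worst case on a logit ball]
\label{prop:finite}
Let $p=s_\tau(u)$, $r\ge0$ and $t=\tanh(r/\tau)$. Then
\[
\max_{\|x\|_\infty\le r}\|s_\tau(u+x)-p\|_1
=\max_{S\subseteq[L]}\frac{4t\,p(S)(1-p(S))}{1+t\,(2p(S)-1)}.
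\]
\end{proposition}

\citet{cohen2023} treat an equivalent extremal problem through the vertices of a
Hilbert-metric ball, so we claim no priority for this formula.

\section{Conclusion}
\label{sec:conclusion}

Once the tokens are merged into two groups, the identity
$\|J_\tau(u)\|_{\infty\to1}=\theta(p)/\tau$ follows from the derivative of one
ratio. That ratio also determines the maximizing directions and the worst case at
finite radius.

\textbf{Limitations.} The contribution is the proof, not the identity. The original
argument is already elementary, and our gain is the removal of its vertex reduction
and coordinate analysis. We do not revisit the layerwise bounds or the experiments
of \citet{emadi2026}, and evaluating $\theta(p)$ remains a partition problem.

\appendix

\section{Proof of Theorem~\ref{thm:softmax}: Emadi's Identity}
\label{app:softmax}

\begin{proof}[Proof of Theorem~\ref{thm:softmax}]
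Fix $x$ with $\|x\|_\infty\le1$, and let a prime denote the derivative at $u$ in
the direction $x$. Thus $p'=J_\tau(u)x$ and $w_i'=x_iw_i/\tau$. Fix
$S\subseteq[L]$ and put $A=w(S)$, $B=w(\bar S)$. Term by term, $A'\le A/\tau$ and
$-B'\le B/\tau$, so
\begin{equation}
\label{eq:key}
p'(S)-p'(\bar S)
=\Bigl(\frac{A-B}{A+B}\Bigr)'
=\frac{2(A'B-AB')}{(A+B)^2}
\le\frac{4AB}{\tau(A+B)^2}
=\frac{4p(S)(1-p(S))}{\tau},
\end{equation}
with equality when $x=x^S$. By \eqref{eq:l1}, maximizing over $S$ gives
$\|p'\|_1\le\theta(p)/\tau$. For $x=x^{S^*}$, the choice $S=S^*$ gives
$\|p'\|_1\ge\theta(p)/\tau$. This proves the norm identity and its attainment.

The matrix formula, which was not used, is the standard computation: with
$Z=w([L])$, we have $p_i'=w_i'/Z-w_iZ'/Z^2=p_i(x_i-p^\top x)/\tau$.
\end{proof}

Display~\eqref{eq:key} needs only $A,B\ge0$ and $A+B>0$, so it covers
$S=\emptyset$, $S=[L]$ and $L=1$.

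\begin{proof}[Proof of Corollary~\ref{cor:maximizers}]
Sufficiency is part of the theorem. Conversely, suppose
$\|p'\|_1=\theta(p)/\tau$, and take $S$ attaining \eqref{eq:l1} for $v=p'$. Then
$S$ is optimal and \eqref{eq:key} is an equality. Since $L\ge2$, we have
$\theta(p)\ge4p_1(1-p_1)>0$, so $A,B>0$. Equality therefore forces $A'=A/\tau$ and
$-B'=B/\tau$, that is,
\[
\sum_{i\in S}w_i(1-x_i)=0=\sum_{i\in\bar S}w_i(1+x_i).
\]
All terms are nonnegative and all $w_i$ are positive, so $x=x^S$.
\end{proof}

\section{Proof for Section~\ref{sec:finite}: Finite-Radius Sensitivity}
\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\|x\|_\infty\le r$ and $q=s_\tau(u+x)$. Fix $S$, keep $A$ and $B$ as above,
and put $m=(A-B)/(A+B)=2p(S)-1$. At $u+x$, the weight of $S$ is at most
$e^{r/\tau}A$ and the weight of $\bar S$ is at least $e^{-r/\tau}B$. Both bounds
are attained at $x=rx^S$.

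For $a,b\ge0$ with $a+b>0$, the ratio $(a-b)/(a+b)$ is nondecreasing in $a$ and
nonincreasing in $b$. Since $e^{\pm r/\tau}=(1\pm t)\cosh(r/\tau)$,
\[
q(S)-q(\bar S)\le\frac{(1+t)A-(1-t)B}{(1+t)A+(1-t)B}=\frac{m+t}{1+tm}.
\]
Subtracting $p(S)-p(\bar S)=m$ gives
\[
(q-p)(S)-(q-p)(\bar S)\le\frac{t(1-m^2)}{1+tm}
=\frac{4t\,p(S)(1-p(S))}{1+t\,(2p(S)-1)},
\]
with equality at $x=rx^S$. Maximize over $x$ and $S$, and apply \eqref{eq:l1}.
\end{proof}

\section{Extended Related Work}
\label{app:related}

\paragraph{Gr\"uss-type inequalities.}
The quantity $y^\top(\Diag(p)-pp^\top)x$ is the covariance of $x$ and $y$ under
$p$. The upper bound in Theorem~\ref{thm:softmax} is therefore equivalent to
$|\operatorname{Cov}_p(x,y)|\le\theta(p)$ for $x,y\in[-1,1]^L$. For uniform $p$,
this is the discrete Gr\"uss inequality of \citet{biernacki1950}. To our
recollection, the weighted form, stated with a subset of mass nearest $1/2$, is due
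to \citet{andrica1988}. We have not examined the original proofs in these two
papers, and we use neither result.

\paragraph{Subset masses and monotone bounds.}
Equation~\eqref{eq:l1} is the usual description of total variation by events.
\citet[Appendix~E]{plyusov2026} record the first-order change of a subset mass,
which they obtain by summing rows of the Jacobian. Monotone bounds for a single
softmax coordinate appear, for example, in \citet{wei2023} and
\citet[Lemma~2]{ataei2026}. \citet{rezazadeh2026} optimize a general linear
functional of the softmax over a box of scores. What we add to these familiar
ingredients is that the two-group ratio gives the exact operator norm directly.

\paragraph{Distribution-free bounds.}
\citet[Lemma~1]{ataei2026} and \citet[Lemma~1]{wu2026} read the $\ell_1$ norm of
the softmax differential as a mean absolute deviation, which they bound by half the
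range. In our notation this gives $\|J_\tau(u)\|_{\infty\to1}\le1/\tau$, without
the factor $\theta(p)$. \citet[Section~5]{cohen2023} obtain a sharp comparison
between total variation and the Hilbert projective metric by evaluating the
$\ell_1$ distance at the vertices of a Hilbert ball. Softmax maps the logit ball of
radius $r$ onto the Hilbert ball of radius $2r/\tau$ about $p$, so
Proposition~\ref{prop:finite} solves the same maximization without describing that
polytope.

\end{document}
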